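\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,framed,fullpage,tikz}

\newcommand{\cov}{{\sf cov}}
\newcommand{\val}{{\sf val}}
\newcommand{\pos}{{\sf pos}}
\newcommand{\ngt}{{\sf neg}}
\newcommand{\slack}{{\sf slack}}
\newcommand{\OPT}{\mathtt{OPT}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\begin{document}

\begin{frontmatter}

\title{Tight lookahead bounds for interval scheduling\\ maximizing minimum coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In interval scheduling maximizing minimum coverage, a set of aligned DNA reads is pruned to maximum coverage $k$, keeping the minimum coverage as high as possible. M\"akinen, Staneva, Tomescu and Valenzuela gave a $k/\lfloor k/2\rfloor$-approximation algorithm that sweeps the genome once, looking ahead by one maximum read length. We show that no such sweep has a better ratio, for any $k\geq 2$. More generally, for every integer $h\geq1$, a sweep looking $h$ read lengths ahead has ratio at least $k/\lfloor hk/(h+1)\rfloor$. When the optimal value is given in advance, we match this bound up to two units of coverage. We also determine when a sweep needs to lose nothing: it can reach a given minimum coverage $t$ on all feasible inputs if and only if $t\leq\frac{h+1}{h+3}k$. For odd $h$, a polynomial-time sweep finds the optimum up to this level without being given $t$.
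\end{abstract}

\begin{keyword}
Interval scheduling \sep read pruning \sep lookahead \sep lower bounds \sep max-flows
\end{keyword}

\end{frontmatter}

\section{Introduction}

In interval scheduling, jobs with fixed start and end times compete for a limited number $k$ of machines. The usual goal is to maximize the profit of the executed jobs, which can be done by min-cost flows~\cite{AS87}; see~\cite{KLPS07} for a survey. Motivated by haplotype phasing, M\"akinen \emph{et al.}~\cite{MSTV} proposed to maximize instead the least number of machines that are busy at any time. They reduced this problem to max-flows in a network with $O(n)$ arcs, where $n$ is the number of jobs, and they gave an $O(n\log n)$-time algorithm with approximation ratio $k/\lfloor k/2\rfloor$.

With the almost-linear max-flow algorithm of~\cite{CKL22}, their reduction now solves the problem exactly in time $n^{1+o(1)}$, so little remains to be gained in running time. Their approximation algorithm, however, has a second advantage. It handles the jobs from left to right, and decides on each one after seeing at most one job length of what follows. We ask how far its guarantee can be improved while retaining this property, and what is gained by seeing further. Fig.~\ref{fig:example} shows how a decision can depend on distant jobs.

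Online interval scheduling has been studied for profit objectives, both without lookahead~\cite{LT94} and with lookahead measured in time~\cite{ZCLX13}. The amount of future data that suffices for an optimal decision is known in operations research as a \emph{forecast horizon}~\cite{CHS02}. In online convex optimization with switching costs, averaging staggered plans gives ratio $1+O(1/h)$ with lookahead $h$~\cite{LLWA12}, and we borrow this idea in Sec.~\ref{sec:approx}. For the minimum coverage objective we know of no earlier lower bound on lookahead, and of no algorithm with bounded lookahead that improves on the ratio of~\cite{MSTV}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.52cm,y=0.8cm]
\foreach \x in {0,6,12,18,24} \fill[black!12] (\x,-0.4) rectangle (\x+1,2.7);
\draw[ultra thick] (0,0) -- node[above]{$I_0$} (5.9,0);
\draw[ultra thick] (6,0) -- node[above]{$I_1$} (11.9,0);
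\draw[ultra thick] (12,0) -- node[above]{$I_2$} (17.9,0);
\draw[ultra thick,dashed] (18,0) -- node[above]{$I_3$} (23.9,0);
\draw[ultra thick] (1,2) -- node[above]{$J_0$} (7,2);
\draw[ultra thick] (5,1) -- node[above]{$J_1$} (13,1);
\draw[ultra thick] (11,2) -- node[above]{$J_2$} (19,2);
\draw[ultra thick,dashed] (17,1) -- node[above]{$J_3$} (25,1);
\end{tikzpicture}
\caption{Two instances in which the coverage has to stay between $t=2$ and $k=3$. Each interval has two copies, and unit intervals are available at all unshaded positions. In the first instance the dashed intervals are absent and the last column is unshaded. Both copies of $J_2$ are then needed, which forces a copy of $J_0$. In the second instance both copies of $J_3$ are needed, which forces a copy of $J_1$ and leaves no room for $J_0$.\label{fig:example}}
\end{figure}

We define the model in Sec.~\ref{sec:model}. In Sec.~\ref{sec:lower} we give two constructions. The first shows that with a lookahead of $h$ job lengths no ratio below $k/\lfloor hk/(h+1)\rfloor$ is possible, so the algorithm of~\cite{MSTV} is optimal for $h=1$. The second shows that no coverage $t>\frac{h+1}{h+3}k$ can be reached on all inputs where it is feasible. In Sec.~\ref{sec:cuts} we prove that wrong decisions have short certificates, and in Sec.~\ref{sec:exact} we use them to match the second bound exactly, for all $k$ and $h\geq1$. In Sec.~\ref{sec:approx} we match the first bound up to two units of coverage, provided that the optimal value is given.

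\section{Read pruning, sweeps and lookahead\label{sec:model}}

The haplotype phasing algorithm of~\cite{Pat14} takes time exponential in the largest number of reads that overlap a position of the genome. Its input must therefore be pruned, preferably without leaving any position poorly covered. Aligned reads are normally stored sorted by start position, and a pruning algorithm with bounded lookahead can write its output while it is still reading such a file.

A \emph{read} is an interval $[s,f)$ with integers $0\leq s<f\leq N$ and $f-s\leq L$. A \emph{position} is an integer in $[0,N)$. Sets of reads may contain several copies of the same interval. We write $\cov_T(p)$ for the number of reads of $T$ that cover (that is, contain) the position $p$. Fix $k\geq1$. A \emph{$t$-solution} of a set $S$ of reads is a subset $T\subseteq S$ with $t\leq\cov_T(p)\leq k$ at every position $p$. The largest $t$ for which one exists is denoted by $\OPT$.

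A \emph{sweep with lookahead $\lambda$}, for a real $\lambda>0$, is an algorithm that knows $N$, $L$ and $k$, and processes the reads by increasing start, breaking ties by their ends. It irrevocably keeps or discards each read, and its decision on $[s,f)$ depends only on the reads that start before $s+\lambda L$. The kept reads must have maximum coverage at most $k$. Time and memory are unrestricted, and guarantees are required to hold for all $N$ and $L$. A randomized sweep is a probability distribution over sweeps.

The approximation algorithm implemented in~\cite[Sec.~5]{MSTV} decides on $[s,f)$ from the current coverages inside $[s,f)$, so it is a sweep with lookahead $1$. Besides approximation ratios, we study the following counterpart of the decision problem of~\cite{MSTV}.

\begin{framed}
\begin{problem}[Bounded coverage with lookahead $\lambda$]\label{prob:main}\ \newline
\noindent{\rm\textbf{INPUT.}} Integers $1\leq t\leq k$, known in advance, and a set $S$ of reads that has a $t$-solution.\\
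\noindent{\rm\textbf{TASK.}} Output a $t$-solution of $S$ by a sweep with lookahead $\lambda$.
\end{problem}
\end{framed}

\section{The lower bounds\label{sec:lower}}

The first construction offers the sweep more tilings of the genome than it can follow. One that it ignores turns out to be the only one to continue, and coverage can be moved onto it only gradually.

\begin{theorem}\label{thm:ratio-lower}
Let $h\geq1$ be an integer and let $L>k$. For every sweep with lookahead $h$, even one that is told $\OPT$, there is an input with $\OPT=k$ on which it obtains minimum coverage at most $\lfloor hk/(h+1)\rfloor$. For a randomized sweep, there is such an input on which this happens with probability at least $1-k/L$.
\end{theorem}

\begin{proof}
Let $N=(h+2)L$. For $c\in\{1,\dots,L\}$, let $T_c$ be the set of reads obtained by cutting $[0,N)$ at $c,c+L,c+2L,\dots$, and let $S$ consist of $k$ copies of every $T_c$. All the reads $[c,c+L)$ cover position $L$, so on input $S$ the sweep keeps at most $k$ of them. Hence for some $c$ it keeps no copy of $[c,c+L)$. For a randomized sweep, averaging gives a fixed $c$ for which this has probability at least $1-k/L$.

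Let $S'$ consist of the $k$ copies of $T_c$ and all other reads of $S$ that start before $c+hL$. Both $S$ and $S'$ have $\OPT=k$, and the sweep cannot distinguish them when it decides on $[c,c+L)$. On input $S'$, let $m$ be the minimum coverage of its output, and let $x_i$ be the number of copies of $[c+iL,c+(i+1)L)$ that it keeps. Thus $x_0=0$.

For $1\leq i\leq h$, only reads of $T_c$ start or end at $c+iL$. The coverage therefore changes there by $x_i-x_{i-1}$, which implies $x_i-x_{i-1}\leq k-m$. Position $c+(h+1)L-1$ is covered only by reads of $T_c$. We get $m\leq x_h\leq h(k-m)$, that is, $m\leq hk/(h+1)$.
\end{proof}

\begin{corollary}
For every $k\geq2$, the ratio $k/\lfloor k/2\rfloor$ of~\cite{MSTV} is the best possible among sweeps with lookahead $1$, deterministic or randomized.
\end{corollary}

The second construction generalizes Fig.~\ref{fig:example}. A demand for coverage propagates to the left, and it weakens by only $k-t$ in every \emph{two} read lengths. Two such demands, shifted by one read length, ask for incompatible decisions.

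\begin{theorem}\label{thm:exact-lower}
Let $j\geq1$ and $1\leq t\leq k$ be integers with $2t>j(k-t)$, and let $\lambda<j$. There are two inputs with $\OPT=t$ such that every sweep with lookahead $\lambda$, even one that is told $t$, fails to output a $t$-solution on one of them. A randomized sweep fails on one of them with probability at least $1/2$.
\end{theorem}

\begin{proof}
Put $d=k-t$ and $w=\min(t,\lceil j/2\rceil d)$. Choose an integer $D\geq2$ with $1+\lambda(D+2)\leq jD-1$, and let $L=D+2$ and $N=(j+1)D+1$. Define
\[
I_i=[iD,(i+1)D)\ \ (i\geq0),\qquad J_0=[1,D+1),\qquad J_i=[iD-1,(i+1)D+1)\ \ (i\geq1).
\]
For $m\in\{j-1,j\}$, the input $S_m$ consists of
\begin{itemize}
\item $t$ copies of each of $I_0,\dots,I_m$ and $J_0,\dots,J_m$;
\item $t$ copies of $[p,p+1)$ for every position $p\notin\{0,D,\dots,(m+1)D\}$;
\item $t-w$ copies of $[0,1)$.
\end{itemize}
For a subset of $S_m$, let $x_i$ and $y_i$ count its copies of $I_i$ and $J_i$, respectively.

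We first construct a $t$-solution of $S_m$. Take $y_i=\max(0,t-(m-i)d/2)$ if $i\leq m$ and $m-i$ is even, and $y_i=0$ otherwise. Take $x_0=w$, all copies of $[0,1)$, and $x_i=t-y_{i-1}-y_i\geq 0$ for $1\leq i\leq m$. The positions $0,D,\dots,(m+1)D$ then have coverage $t$. Strictly between $iD$ and $(i+1)D$ the coverage is at most $x_i+y_i+y_{i+1}$. For $1\leq i\leq m$ this equals $t+y_{i+1}-y_{i-1}\leq k$. For $i=0$ it equals $w+\max(0,t-\lfloor m/2\rfloor d)$, which is at most $k$ because $w\leq t$ and $w\leq(\lfloor m/2\rfloor+1)d$. Adding unit reads wherever the coverage is below $t$ gives a $t$-solution. Position $(m+1)D$ is covered only by the $t$ copies of $J_m$, so $\OPT=t$.

Now consider any $t$-solution of $S_m$. Positions $0$ and $(m+1)D$ give $x_0\geq w$ and $y_m=t$. For $1\leq i<m$, positions $iD$ and $(i+1)D-1$ give
\[
x_i+y_{i-1}+y_i\geq t\qquad\text{and}\qquad x_i+y_i+y_{i+1}\leq k,
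\]
and so $y_{i-1}\geq y_{i+1}-d$. If $m$ is even, it follows that
\begin{equation}\label{eq:even}
y_0\geq t-md/2.
\end{equation}
If $m$ is odd, it follows that $y_1\geq t-(m-1)d/2$, and position $D-1$ gives
\begin{equation}\label{eq:odd}
y_0\leq k-x_0-y_1\leq(m+1)d/2-w.
\end{equation}

The inputs $S_{j-1}$ and $S_j$ have the same reads starting before $jD-1$, and $J_0$ starts at $1$. By the choice of $D$, a sweep selects the same $y_0$ on both. If it succeeds on both, then \eqref{eq:even} holds for one value of $m$ and \eqref{eq:odd} for the other, whence $t+w\leq jd$. This is impossible, since $t>jd/2$ and $w\geq jd/2$. The randomized statement follows by averaging.
\end{proof}

In particular, no fixed lookahead suffices when $t=k$.

\section{Cuts and short certificates\label{sec:cuts}}

To match these bounds we use the cuts of a flow network which is, up to the direction of its backbone arcs, the one of~\cite{MSTV}. A \emph{cut} is a non-constant function $C\colon\{0,\dots,N\}\to\{0,1\}$. A position $p$ is a \emph{lower point} of $C$ if $C(p)>C(p+1)$, and an \emph{upper point} if $C(p)<C(p+1)$. The two kinds of points alternate, and every nonempty alternating sequence defines a cut.

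A read $[s,f)$ is \emph{positive} for $C$ if $C(s)>C(f)$, and \emph{negative} if $C(s)<C(f)$. In other words, it is positive (negative) if it covers an odd number of points, the first of them a lower (upper) point. Let $\pos_C(T)$ and $\ngt_C(T)$ count the positive and negative reads of $T$. In sums, $a$ ranges over the lower points of $C$ and $b$ over its upper points. We have
\begin{equation}\label{eq:val}
\val_C(T):=\sum_a\cov_T(a)-\sum_b\cov_T(b)=\pos_C(T)-\ngt_C(T).
\end{equation}

\begin{lemma}\label{lem:hoffman}
Let $U$ be a set of reads, and let $\alpha(p)\leq\beta(p)$ be integers for every position $p$, where $\alpha(p)=-\infty$ and $\beta(p)=\infty$ are allowed. Some $T\subseteq U$ satisfies $\alpha\leq\cov_T\leq\beta$ if and only if every cut $C$ satisfies $\sum_a\alpha(a)-\sum_b\beta(b)\leq\pos_C(U)$.
\end{lemma}

\begin{proof}
On the vertices $0,\dots,N$, take an arc $(s,f)$ with bounds $[0,1]$ for each read, and an arc $(p+1,p)$ with bounds $[\alpha(p),\beta(p)]$ for each position. The required sets $T$ correspond to the integral circulations. By Hoffman's theorem~\cite{Hof60}, one exists if and only if, for every vertex set, the sum of the lower bounds of the entering arcs is at most the sum of the upper bounds of the leaving arcs. For the vertex set $C^{-1}(1)$ this is the stated inequality.
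\end{proof}

Consider a sweep just before or just after its decision on a read $q=[s,f)$. Its \emph{state} is the pair $(K,U)$ of the kept and the undecided reads. The reads of $K$ start at or before $s$, and those of $U$ at or after $s$. An \emph{extension} of the state is a set $T$ with $K\subseteq T\subseteq K\cup U$. The state is \emph{$t$-feasible on $W$}, for a set $W\subseteq[s,N)$ of positions, if some extension has coverage between $t$ and $k$ on $W$. The coverage before $s$ is already final. Hence, if the state extends to a $t$-solution, it still does after any decision that preserves $t$-feasibility on $[s,N)$.

Apply Lemma~\ref{lem:hoffman} with $\alpha=t-\cov_K$ and $\beta=k-\cov_K$ on $W$, and infinite bounds elsewhere. It shows that the state is $t$-feasible on $W$ if and only if every cut with all points in $W$ has nonnegative \emph{slack}, where
\[
\slack_t(C)=\sum_a(\cov_K(a)-t)+\sum_b(k-\cov_K(b))+\pos_C(U).
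\]
By \eqref{eq:val}, every extension $T$ satisfies
\begin{equation}\label{eq:slack}
\slack_t(C)=\sum_a(\cov_T(a)-t)+\sum_b(k-\cov_T(b))+\pos_C(U\setminus T)+\ngt_C(U\cap T).
\end{equation}
Call $C$ \emph{tight} if its slack is $0$. By \eqref{eq:slack}, every $t$-solution extending the state \emph{obeys} every tight cut: it has coverage $t$ at the lower points and $k$ at the upper points, and it contains all positive and no negative reads of $U$.

\begin{lemma}\label{lem:few}
Let $r\geq 1$ be an integer with $0\leq t\leq r(k-t)$, and suppose that $\cov_K(s)\leq k$. A cut with points in $[s,N)$ and negative slack ends with a lower point, and has at most $r$ lower points.
\end{lemma}

\begin{proof}
The function $\cov_K$ is non-increasing on $[s,N)$. Thus a lower point and the upper point following it together contribute at least $k-t$ to the slack. An initial upper point contributes at least $0$, and a final lower point at least $-t$. For negative slack there must be a final lower point, and the number $m$ of lower points must satisfy $(m-1)(k-t)<t\leq r(k-t)$.
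\end{proof}

The next lemma says that a wrong decision is exposed by a short cut. These cuts take over the role that the supporting points of crucial intervals have in~\cite{MSTV}.

\begin{lemma}\label{lem:cert}
Let $r$ and $t$ be as in Lemma~\ref{lem:few}, and let the state before the decision on $q=[s,f)$ be $t$-feasible on $[s,N)$. Suppose that this feasibility is lost (i) by discarding $q$, or (ii) by keeping $q$, where $\cov_K(s)<k$. Then the state before the decision has a tight cut whose points $p_1<\dots<p_\ell$ satisfy $p_1\in q$ and $p_{i+1}-p_i<L$, and hence $p_i<s+iL$. Moreover:
\begin{itemize}
\item in case (i), $q$ is positive, $p_1$ is a lower point, $\ell$ is odd and $\ell\leq2r-1$;
\item in case (ii), $q$ is negative, $p_1$ is an upper point, $\ell$ is even and $\ell\leq2r$.
\end{itemize}
\end{lemma}

\begin{proof}
Among the cuts with points in $[s,N)$ that have negative slack after the decision, take one with the fewest points. If two consecutive points were at distance at least $L$, no read would cover both. Splitting the cut between them would split its slack into two summands, one of them negative, against minimality.

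Discarding $q$ lowers the slack by one if $q$ is positive, and keeping $q$ lowers it by one if $q$ is negative. Otherwise the slack does not change. So the cut was tight, and $q$ has the stated sign. Since $q$ covers some point and $p_1\geq s$, it covers $p_1$, which determines the kind of $p_1$. Lemma~\ref{lem:few}, applied after the decision, gives the claims on $\ell$.
\end{proof}

We call such a cut a \emph{certificate} against discarding, or against keeping, $q$.

\section{Exact sweeps with optimal lookahead\label{sec:exact}}

We begin with odd lookahead $2r-1$, for which a simple rule works and no target coverage has to be given. Let $\tau=\lfloor rk/(r+1)\rfloor$, so that $t\leq r(k-t)$ for all $t\leq\tau$. At the read $q=[s,f)$, let $W$ be the set of positions in $[s,s+(2r-1)L)$. The sweep computes the largest $t\leq\tau$ such that its state is $t$-feasible on $W$. It discards $q$ if the state remains $t$-feasible on $W$ without $q$, and keeps $q$ otherwise. This takes $O(\log k)$ max-flow computations on the reads that meet $W$.

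\begin{theorem}\label{thm:odd}
For every integer $r\geq1$, there is a polynomial-time sweep with lookahead $2r-1$ that, without knowing $\OPT$, obtains minimum coverage at least $\min(\OPT,\lfloor rk/(r+1)\rfloor)$.
\end{theorem}

\begin{proof}
Let $t^*=\min(\OPT,\tau)$. We show by induction that the state always extends to a $t^*$-solution. Suppose this holds before the decision on $q$, so that the value $t$ computed by the sweep is at least $t^*$.

Assume that $q$ is discarded and $t^*$-feasibility on $[s,N)$ is lost. The certificate from Lemma~\ref{lem:cert} has at most $2r-1$ points, so it lies in $W$. Its slack becomes negative, which contradicts the new state being $t$-feasible, and hence $t^*$-feasible, on $W$.

Assume next that $q$ is kept and $t^*$-feasibility on $[s,N)$ is lost. Call an extension of the old state \emph{good} if its coverage on $W$ is between $t$ and $k$. Good extensions exist and they all contain $q$. In particular $\cov_K(s)<k$, and there is a certificate $C$ with $\slack_{t^*}(C)=0$ for which $q$ is negative. It is enough to find a good extension $T$ with
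\begin{equation}\label{eq:goal}
\sum_a(\cov_T(a)-t^*)\geq0.
\end{equation}
Indeed, all upper points of $C$ lie in $W$ and $q\in T$, so \eqref{eq:slack} then gives $\slack_{t^*}(C)\geq1$, a contradiction.

If $C$ lies in $W$, any good extension will do. Otherwise $C$ has $r$ lower points, and only its last point $p$ is outside $W$. We claim that some good extension has coverage between $t-r(t-t^*)$ and $k$ at $p$, which implies \eqref{eq:goal}. To apply Lemma~\ref{lem:hoffman}, we need only check the cuts $C'$ with points in $W\cup\{p\}$ and $\slack_t(C')<0$. Such a cut does not lie in $W$, so by Lemma~\ref{lem:few} it has $p$ as a lower point and has at most $r$ lower points. Therefore
\[
\slack_t(C')+r(t-t^*)\geq\slack_{t^*}(C')\geq0,
\]
which is the required inequality for the reduced bound at $p$.
\end{proof}

For example, when $k=20$, lookaheads $1$, $3$ and $7$ give an optimal solution whenever $\OPT$ is at most $10$, $13$ and $16$, respectively. For every $k\geq2$, lookahead $2k-3$ gives an optimal solution whenever $\OPT<k$. By Theorem~\ref{thm:exact-lower} with $j=2r$, the level $\lfloor rk/(r+1)\rfloor$ cannot be raised, for any $k$ and $r$.

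With even lookahead a certificate may end beyond the part of the input that the sweep sees, so some reads have to be kept as a precaution. We now assume that $t$ is given. At the read $q=[s,f)$, a \emph{completion} is an input with the same $N$ and $L$ that agrees with $S$ on the reads starting before $s+hL$. It is \emph{live} if it has a $t$-solution that extends the decisions made so far. The sweep keeps $q$ if and only if there is a live completion in which all these solutions contain $q$. We make no claim on the running time of this rule.

\begin{theorem}\label{thm:exact-upper}
Let $h\geq1$ be an integer. If $2t\leq(h+1)(k-t)$, then the above sweep solves Problem~\ref{prob:main} with lookahead $h$.
\end{theorem}

\begin{proof}
Put $d=k-t$ and $r=\lfloor h/2\rfloor+1$, so that $t\leq rd$. We show that every completion that is live before a decision is live after it. Then $S$ stays live to the end, as required. The claim is immediate when the read is discarded.

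Suppose then that $q=[s,f)$ is kept because of a live completion $S^1$, and that another live completion $S^2$ ceases to be live. Let $K$ be the set of reads kept before $q$. Take $t$-solutions $P$ of $S^1$ and $Q$ of $S^2$ that extend the earlier decisions. Then $q\in P\setminus Q$, and so $\cov_K(s)<k$. Lemma~\ref{lem:cert} gives a certificate $A$ against discarding $q$ in $S^1$, and a certificate $B$ against keeping $q$ in $S^2$. Thus $P$ obeys $A$, and $Q$ obeys $B$.

Call a certificate for a read starting at $s'$ \emph{long} if its last point is at least $s'+hL$. A certificate that is not long is tight in every completion at that read. If $A$ were not long, $Q$ would obey it and contain $q$. If $B$ were not long, $P$ would obey it and omit $q$. So both are long, and have more than $h$ points. As $A$ has at most $2r-1$ points, $h$ must be even. Hence
\[
h=2r-2,\qquad r\geq2,\qquad \rho:=t-(r-1)d\leq d/2.
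\]

A long certificate against discarding a read that starts at $s'$ has two properties.
\begin{itemize}
\item[(a)] It has $2r-1$ points, and the $i$-th of them is at least $s'+(i-1)L$.
\item[(b)] Exactly $\rho$ of the reads that are kept or undecided at that time are positive for it.
\end{itemize}
Property (a) follows by going back from the last point. For (b), note that each kept read covers an initial segment of the points, and so is not negative. By \eqref{eq:val}, zero slack then means that there are $rt-(r-1)k=\rho$ positive reads. In particular, $\rho\geq1$.

Let $u_1<\dots<u_{2r-1}$ be the points of $A$. The cut $B$ has $2r$ points $v_1<\dots<v_{2r}$, and going back from the last one gives $v_3\geq s+L$. Since $q$ covers an odd number of them, it covers only $v_1$, and so $v_2\geq f$. Zero slack of $B$ gives $\val_B(K)\leq-rd$. Hence at least $rd=t+d-\rho\geq t+\rho$ reads of $K$ cover $v_1$. In order of processing, call the first $t$ of them \emph{early} and the next $\rho$ \emph{late}.

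Each late read $y$, starting at $s_y$, was kept because of some completion that was live at that time. Let $C_y$ be a certificate against discarding $y$ in that completion. A solution that extends the decisions before $y$ contains $y$ and the $t$ early reads, all of which cover $[s_y,v_1]$. It also has coverage $t$ at the first point of $C_y$. So this point lies after $v_1$. We distinguish two cases.

\medskip
\noindent\emph{Case 1: some $C=C_y$ is not long.} Then $C$ was tight in both $S^1$ and $S^2$ when $y$ was processed, so both $P$ and $Q$ obey it. As $q\in P\setminus Q$, the read $q$ is neither positive nor negative for $C$. The first point of $C$ is a lower point after $s$, so $C(f)=C(s)=1$. Consider the pointwise product
\[
E=(1-A)\cdot B\cdot C.
\]
We have $E(s)=0$ and $E(f)=1$, so $E$ is a cut for which $q$ is negative. Since $C$ vanishes after its last point, all points of $E$ lie before $s+hL$. The reads covering them are thus common to $S^1$ and $S^2$.

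A lower point of $E$ is an upper point of $A$, a lower point of $B$, or a lower point of $C$. In each case $\cov_P\geq\cov_Q$ there. In the same way, $\cov_P\leq\cov_Q$ at every upper point of $E$. Hence $\val_E(P)\geq\val_E(Q)$.

On the other hand, a read that is positive for $E$ is negative for $A$, positive for $B$, or positive for $C$, so it is not in $P\setminus Q$. In the same way, a read that is negative for $E$ is not in $Q\setminus P$. Since $q\in P\setminus Q$ is negative for $E$, equation \eqref{eq:val} gives $\val_E(P)<\val_E(Q)$, a contradiction.

\medskip
\noindent\emph{Case 2: every $C_y$ is long.} Choose the late read $y$ for which the first point of $C_y$ is leftmost, and let $p_1<\dots<p_{2r-1}$ be the points of $C_y$. We will find $d$ reads that are positive for $C_y$, contradicting (b), since $\rho\leq d/2<d$.

First we bound $p_2$. No read of $K$ reaches $u_2\geq s+L$, so those that cover $u_1$ are positive for $A$, as is $q$. By (b), some late read does not cover $u_1$. Each late read covers $v_1$ and the first point of its own certificate. It follows that $v_1<p_1<u_1$, and that $q$ and all $\rho$ late reads cover $p_1$. These $\rho+1$ reads start at or before $s<s_y+L$, so they belong to the completion used for $y$. By (b), one of them is not positive for $C_y$, and thus covers $p_2$. Therefore
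\begin{equation}\label{eq:p}
p_2<s+L\qquad\text{and}\qquad p_3<s+2L\leq u_3.
\end{equation}

Next we bound $u_2$. We have $\cov_Q(v_1)=k$, and $q\in P\setminus Q$ covers $v_1$. So some read $z\in Q\setminus P$ covers $v_1$, and it belongs to both $S^1$ and $S^2$. Being in $Q$, it is not negative for $B$, so it covers $v_2$. As $v_1<u_1<f\leq v_2$, it covers $u_1$. Not being in $P$, it is not positive for $A$, so it covers $u_2$. Therefore
\begin{equation}\label{eq:u}
u_2<v_1+L<s_y+2L\leq p_3.
\end{equation}

Finally, $\cov_P(u_1)=t$ and $\cov_P(u_2)=k$, so at least $d$ reads of $P$ cover $u_2$ but not $u_1$. They start after $s$, so they are undecided and not negative for $A$. Hence they cover $u_3$. By \eqref{eq:u} they start before $s_y+hL$, and belong to the completion used for $y$. By \eqref{eq:p} and \eqref{eq:u} they cover $p_3$. They do not cover $p_2<u_3-L$, nor, if $r\geq3$, the point $p_4\geq s_y+3L>u_2+L$. So all of them are positive for $C_y$, which is the desired contradiction.
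\end{proof}

Theorem~\ref{thm:exact-upper} with $h=\lfloor\lambda\rfloor$ and Theorem~\ref{thm:exact-lower} with $j=\lfloor\lambda\rfloor+1$ determine the lookahead that Problem~\ref{prob:main} requires.

\begin{corollary}\label{cor:threshold}
Let $\lambda\geq1$ and $h=\lfloor\lambda\rfloor$. Problem~\ref{prob:main} with parameters $k,t$ is solvable with lookahead $\lambda$ if and only if $t\leq\frac{h+1}{h+3}k$. For $k/3<t<k$, the least lookahead with which it is solvable is exactly
\[
\left\lceil\frac{2t}{k-t}\right\rceil-1.
\]
\end{corollary}

\section{An approximation algorithm for every lookahead\label{sec:approx}}

For large $k$ and odd $h$, Theorem~\ref{thm:odd} gives a ratio close to $1+2/(h+1)$, whereas the lower bound of Theorem~\ref{thm:ratio-lower} is close to $1+1/h$. We now show that the latter is the right value when $\OPT$ is given. As in~\cite{LLWA12}, we average plans made for $h$ different horizons. Each plan will be chosen to reach as far past its horizon as possible, so that changing to a later plan never opens a gap in the coverage.

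Suppose that $S$ has a $t$-solution, for a given $t\geq1$. For $j\geq0$, let $R_j$ be the set of reads that start before $jL$. Let $\mathcal F_j$ be the nonempty family of subsets of $R_j$ with coverage between $t$ and $k$ at all positions before $jL$. The following is a form of the known existence of lexicographically optimal flows to several sinks~\cite{Meg74}; we include a short proof.

\begin{lemma}\label{lem:far}
There is $F_j\in\mathcal F_j$ such that $\cov_{F_j}(p)\geq\cov_F(p)$ for all $F\in\mathcal F_j$ and all positions $p\geq jL$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:hoffman} to $R_j$, with bounds $t$ and $k$ before $jL$, and with $\alpha(p)=\max_{F\in\mathcal F_j}\cov_F(p)$ and $\beta(p)=\infty$ for $p\geq jL$. A cut violating the condition has no upper point at or after $jL$, and hence has at most one point there. Some member of $\mathcal F_j$ then satisfies the bounds at all its points, so by \eqref{eq:val} the cut is not violated after all.
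\end{proof}

Any member of $\mathcal F_j$ that maximizes the total length of its reads beyond $jL$ has this property. Thus $F_j$ can be computed from $R_j$ by one min-cost flow.

Let \emph{block $i$} be the set of reads starting in $[iL,(i+1)L)$. When the sweep reaches this block it has seen $R_{i+h}$, so it knows $F_{i+1},\dots,F_{i+h}$. For each read $q$ of the block, let $\mu(q)$ be the number of these $h$ sets that contain $q$, and give $q$ the weight
\[
\frac{k-1}{k}\cdot\frac{\mu(q)}{h+1}\in[0,1].
\]
Let $c_i(p)$ be the total weight of the reads of block $i$ that cover $p$, with $c_{-1}=0$. The sweep keeps a subset of the block whose coverage at every position $p$ is between $\lfloor c_i(p)\rfloor$ and $\lceil c_i(p)\rceil$. The weights are a fractional solution to these bounds, so such a subset exists by Lemma~\ref{lem:hoffman}, and it is found by a max-flow.

\begin{theorem}\label{thm:ratio-upper}
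For every integer $h\geq1$, there is a polynomial-time sweep with lookahead $h$ that, given an integer $t$ with $1\leq t\leq\OPT$, obtains minimum coverage at least $\lfloor ht/(h+1)\rfloor-2$.
\end{theorem}

\begin{proof}
Fix a position $p\in[iL,(i+1)L)$. Only reads of blocks $i-1$ and $i$ can cover it. Let $x_j$ and $y_j$ count the reads of $F_j$ that cover $p$ and belong to block $i-1$ and to block $i$, respectively. The sum of $\mu(q)$ over the reads covering $p$ is
\[
M=\sum_{j=i}^{i+h-1}x_j+\sum_{j=i+1}^{i+h}y_j=(x_i-x_{i+h})+\sum_{j=i+1}^{i+h}\cov_{F_j}(p).
\]
Since $F_{i+h}\cap R_i\in\mathcal F_i$, Lemma~\ref{lem:far} gives $x_i\geq x_{i+h}$. Also $x_i\leq k$, because the reads it counts all cover $iL-1$. Hence $ht\leq M\leq(h+1)k$, and
\[
\frac{ht}{h+1}-1\leq c_{i-1}(p)+c_i(p)\leq k-1.
\]
Rounding both summands up gives an integer smaller than $k+1$, so the coverage at $p$ is at most $k$. Rounding both down gives at least $\lfloor c_{i-1}(p)+c_i(p)\rfloor-1\geq\lfloor ht/(h+1)\rfloor-2$.
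\end{proof}

\begin{corollary}\label{cor:ratio}
Let $h\geq1$ be an integer. Among sweeps with lookahead $h$ that are told $\OPT$, the largest $c$ for which minimum coverage $c\cdot\OPT-O(1)$ can be guaranteed, with a constant independent of $k$ and of the input, is $c=h/(h+1)$.
\end{corollary}

We leave open whether, for $h\geq2$, Theorem~\ref{thm:ratio-upper} holds without the additive loss, and whether Corollary~\ref{cor:ratio} holds for sweeps that are not told $\OPT$.

\end{document}
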